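# The price of a bounded target in sequential operator learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with a Hilbert–Schmidt penalty can be applied to an operator that is merely bounded. The error bound of Oliveira (2026) then contains a bias measured in trace norm. We determine how large this bias can be relative to the usual standard-deviation term. If each observation involves at most $r$ inputs, the design has effective dimension $d$, and the test operator has rank $k$, the normalized ratio is at most $\sqrt{k+rd}$. No estimator improves this constant. With one sensor, the worst ratio after $t$ rounds has order $\sqrt{\log t}$, while two sensors make it polynomial in $t$. For $r\ge2$, we obtain the minimax regret of optimizing a bounded operator with information gain $\gamma$. Up to one logarithm it is $\min\{T,\gamma\sqrt{rT}\}$, even with at most $T$ actions, whereas Hilbert–Schmidt targets allow $\widetilde O(\sqrt{\gamma T})$. For $r=1$ we prove a smaller polynomial separation.

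## 1 Introduction

Many operators of scientific interest are bounded but not Hilbert–Schmidt. Examples include the identity, translations, and unitary evolutions on an infinite-dimensional space. Kernel methods nevertheless search among Hilbert–Schmidt operators, and their usual confidence bounds are infinite for such targets.

Oliveira (2026) obtains a finite bound by pairing the error with a trace-class test operator $\Phi$. If $C_t$ is the regularized design operator, the noise is weighted by the familiar quantity $\|C_t^{-1/2}\Phi\|_2$, while the bias is weighted by $\|C_t^{-1}\Phi\|_1$. That paper controls the second quantity under persistent excitation of a fixed finite-dimensional subspace, and suggests information gain as a route to general rates. Standard information-gain arguments, however, control only the first quantity. This leads to our question: *does a small variance force a small trace-norm bias, and at what exchange rate?*

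**Contribution.** We find the exchange rate with its exact constant, for arbitrary designs and without an excitation assumption (Theorem 3.1). We show that its growth changes from logarithmic to polynomial as soon as a second sensor is allowed (Theorem 3.2). For observations of one input at a time, the resulting confidence intervals have the same order as the classical ones (Corollary 4.1). Bounded targets are nonetheless polynomially harder to optimize, and for rank at least two the upper-confidence-bound (UCB) policy is minimax optimal up to a logarithm (Theorem 4.2). When inputs and scalar sensors can be paired freely, uniform estimation is possible at the Hilbert–Schmidt rate up to a logarithm (Theorem 4.3).

**Related work.** The confidence bounds of Abbasi-Yadkori et al. (2011), Chowdhury and Gopalan (2017), and Wang and Jones (2026) require the target to belong to the Hilbert estimation space. Jun et al. (2019) study finite-dimensional bilinear bandits with a Frobenius-norm bound. Mollenhauer et al. (2022) and Chen and Sanz-Alonso (2026) study linear operators from independent input–output pairs. Raman et al. (2024) show that the operator-norm ball is not online learnable in general, so some restriction on the design is necessary.

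For Hilbert-space targets and polynomially many actions, regret $\widetilde O(\sqrt{\gamma T})$ is attainable (Valko et al., 2013; Camilleri et al., 2021) and nearly optimal (Ma and Scarlett, 2026). Adaptivity can force a factor $\sqrt\gamma$ into the noise term of a confidence bound (Lattimore, 2023; Hu and Simchi-Levi, 2026). The factor studied here is already present for fixed designs without noise. It is closer to the amplification of uniform approximation error in misspecified bandits (Du et al., 2020; Lattimore et al., 2020; Maran and Szepesvári, 2026), although our upper bounds assume no such approximation. Our regret lower bounds embed the nearly orthogonal vectors used in the first two of these papers into bounded operators.

Lemma B.2 adapts the reduction and majorization criteria of quantum information theory (Horodecki and Horodecki, 1999; Terhal and Horodecki, 2000; Nielsen and Kempe, 2001; Hiroshima, 2003). The one-sensor bound is related to low-rank approximation for Sylvester equations (Beckermann and Townsend, 2017; Jarlebring et al., 2018). Theorem 4.3 combines the sparse grids of Smolyak (1963) with determinant maximization in the spirit of Kiefer and Wolfowitz (1960).

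## 2 Background and problem formulation

**Notation.** Let $\mathcal U,\mathcal V$ be infinite-dimensional separable real Hilbert spaces. Finite-dimensional examples are embedded in them by extension by zero. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The spaces $\mathcal H$ and $\mathcal S_1$ consist of the Hilbert–Schmidt and trace-class operators from $\mathcal U$ to $\mathcal V$. We set $\langle F,\Phi\rangle=\operatorname{tr}(F^*\Phi)$ and $(v\otimes u)x=\langle u,x\rangle v$. The effective dimension of a bounded operator $A\succeq0$ is
$$d_\lambda(A)=\operatorname{tr}\big(A(\lambda I+A)^{-1}\big)\in[0,\infty].$$
For trace-class $A$, it is at most $\log\det(I+A/\lambda)$.

**Sequential operator learning.** An unknown bounded operator $F_\star$ is observed through
$$y_t=M_t^*(F_\star)+\xi_t,$$
where $M_t:\mathcal Y_t\to\mathcal S_1$ is a predictable bounded linear map on a separable Hilbert space. For $\lambda>0$, define
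$$G_t=\sum_{i\le t}M_iM_i^*,\qquad C_t=\lambda I+G_t,\qquad \widehat F_t=C_t^{-1}\sum_{i\le t}M_iy_i .$$
The operators $G_t$ and $C_t$ act on $\mathcal H$.

We say that $M_i$ has *input rank* at most $r$ if there is an orthogonal projection $P_i$ of rank at most $r$ such that $M_i^*(F)=M_i^*(FP_i)$ for all $F$. We then set $B_t=\sum_{i\le t}\|M_i\|_{\mathcal Y_i\to\mathcal H}^2P_i$. There are two main examples.

- Reading the response to an input $u_i$ through a bounded linear *sensor* $D_i$ gives $M_i^*(F)=D_iFu_i$. Here $r=1$ and $B_t=\sum_{i\le t}\|D_i\|_{\rm op}^2\,u_i\otimes u_i$.
- A scalar measurement $M_i^*(F)=\langle F,\Phi_i\rangle$ has input rank $\operatorname{rank}\Phi_i$. The difference of two scalar sensor readings has rank at most two.

**Bias amplification.** For a nonzero test $\Phi\in\mathcal S_1$, let
$$s_t(\Phi)=\|C_t^{-1/2}\Phi\|_2,\qquad b_t(\Phi)=\lambda\|C_t^{-1}\Phi\|_1,\qquad \rho_t(\Phi)=\frac{b_t(\Phi)}{\sqrt\lambda\,s_t(\Phi)} .$$
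Without noise, $\langle F_\star-\widehat F_t,\Phi\rangle=\lambda\langle F_\star,C_t^{-1}\Phi\rangle$. Thus $b_t(\Phi)$ is exactly the largest bias over $\|F_\star\|_{\rm op}\le1$. The denominator of $\rho_t$ is the classical bias bound over $\|F_\star\|_2\le1$, so $\rho_t$ measures the cost of enlarging the target class.

## 3 Main results

Both results in this section are deterministic, so their upper bounds hold along every adaptive trajectory. Appendix C contains the proofs.

**Theorem 3.1 (Sharp bias amplification).**

(i) *If $M_1,\dots,M_t$ have input rank at most $r$, every test $\Phi$ of finite rank $k\ge1$ satisfies*
$$\rho_t(\Phi)^2\le k+\min\{r\,d_\lambda(G_t),\ d_\lambda(B_t)\}.\tag{1}$$

(ii) *Let $r,d,k$ be positive integers and let $\lambda,\epsilon>0$. There are a design that repeats $d$ scalar measurements of rank $r$ and unit trace norm, a test $\Phi$ of rank $k$, and an operator $F$ with $\|F\|_{\rm op}=1$, such that*
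$$M_i^*(F)=0\quad(i\le t),\qquad \langle F,\Phi\rangle^2\ge(k+rd-\epsilon)\,\lambda\,s_t(\Phi)^2.$$

In (ii) we have $d_\lambda(G_t)\le d$, $d_\lambda(B_t)\le rd$, and $b_t(\Phi)\ge|\langle F,\Phi\rangle|$. Hence the constants in (1) are optimal. The targets $F$ and $-F$ produce identically distributed data, so this obstruction applies to every estimator. The bound involving $B_t$ remains finite for noncompact sensors, when $d_\lambda(G_t)$ can be infinite.

The next result shows how much variety in the sensors is needed for large amplification.

**Theorem 3.2 (One sensor versus two).** *Let $M_i^*(F)=D_iFu_i$ with $\|D_i\|_{\rm op}\le1$ and $\|u_i\|\le1$. Let $\bar\rho_t$ be the supremum of $\rho_t$ over rank-one tests.*

(i) *If every $D_i$ is the identity, then $\bar\rho_t\le1$.*

(ii) *If all the $D_i$ coincide, then $\bar\rho_t\le2\sqrt{2+\log_2(1+t/\lambda)}$. For $\lambda=1$ and every $t\ge4$, some such design has $\bar\rho_t\ge\sqrt{\lfloor\log_4t\rfloor/12}$.*

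(iii) *For $\lambda=1$ and every integer $n\ge576$, there is a design in dimension $4n$, with two sensors and $t=8^6n^{27}$, for which $\bar\rho_t\ge\sqrt n/96$.*

In (iii), $d_1(B_t)\le4n$. Two sensors therefore attain (1) up to a constant with polynomially many observations. By (ii), one sensor needs exponentially many observations to reach the same amplification.

## 4 Applications to operator learning

### 4.1 Confidence bounds

Substituting (1) into Oliveira's bound, restated as Theorem A.1, removes its trace-norm term.

**Corollary 4.1 (Confidence bounds for bounded targets).** *Assume the hypotheses of Theorem A.1 and input rank at most $r$. With probability at least $1-\delta$, for all $t$, all $k$, and all tests $\Phi$ of rank at most $k$,*
$$|\langle F_\star-\widehat F_t,\Phi\rangle|\le\Big(\|F_\star\|_{\rm op}\sqrt{\lambda\big(k+\min\{r\,d_\lambda(G_t),d_\lambda(B_t)\}\big)}+\nu_t(\delta)\Big)s_t(\Phi),$$
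*where $\nu_t(\delta)$ is the noise radius of Theorem A.1.*

For scalar observations with $\sigma^2$-sub-Gaussian noise, put $\Gamma_t=\log\det(I+G_t/\lambda)$. The multiplier of $s_t(\Phi)$ is then at most
$$\|F_\star\|_{\rm op}\sqrt{\lambda(k+r\Gamma_t)}+\sigma\sqrt{\Gamma_t+2\log(1/\delta)}.\tag{2}$$
When $r=k=1$, the bias has the order already paid for the noise. For a product kernel, the usual confidence width therefore covers all functions $(x,z)\mapsto\langle k_2(z,\cdot),Fk_1(x,\cdot)\rangle$ with $F$ bounded. The kernel's own Hilbert space corresponds only to Hilbert–Schmidt $F$.

### 4.2 Optimization of bounded operators

A learner chooses $\Phi_t$ from a known finite set $\mathcal A$ and observes $\langle F_\star,\Phi_t\rangle$ with independent standard Gaussian noise. Define
$$R_T=\sum_{t\le T}\max_{\Phi\in\mathcal A}\langle F_\star,\Phi-\Phi_t\rangle,\qquad \gamma_T(\mathcal A)=\max_{\Phi_1,\dots,\Phi_T\in\mathcal A}\log\det\big(I+[\langle\Phi_i,\Phi_j\rangle]_{i,j}\big),$$
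and
$$R^*(T,\gamma,r)=\sup_{\mathcal A}\ \inf_{\text{policy}}\ \sup_{\|F_\star\|_{\rm op}\le1}\mathbb E R_T .$$
The first supremum is over sets with $\gamma_T(\mathcal A)\le\gamma$ and at most $T$ elements, each of rank at most $r$ and trace norm at most one.

**Theorem 4.2 (Minimax regret).** *Let $T\ge2$, $\ell=\log(1+T)$ and $\gamma\ge8\ell$. For every $r\ge2$,*
$$\frac1{50}\min\Big\{T,\frac{\gamma\sqrt{rT}}{\ell}\Big\}\le R^*(T,\gamma,r)\le\min\{2T,\ 9\gamma\sqrt{rT}\}.$$
*The upper bound is attained by UCB with width (2), and also holds for $r=1$. In that case,*
$$R^*(T,\gamma,1)\ge\frac1{50}\min\big\{T,\ \gamma^{3/4}\sqrt{T/\ell}\big\}.$$

On these same action sets, targets with $\|F_\star\|_2\le1$ admit regret $\widetilde O(\sqrt{\gamma T})$. The standard UCB analysis exceeds that rate by a factor $\sqrt\gamma$. For bounded targets and $r\ge2$, every policy must pay this factor in the worst case.

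### 4.3 Freely paired inputs and sensors

The rank-one instances of Theorem 4.2 tie each sensor to one input. Their proof also gives a lower bound of order $\min\{1,\gamma^{3/4}/\sqrt{T\ell}\}$ for uniform estimation. Allowing all pairs removes this obstruction.

**Theorem 4.3 (Product designs).** *Let $\mathcal X$ and $\mathcal Z$ be nonempty finite subsets of the unit balls of $\mathcal U$ and $\mathcal V$, and let $\mathcal A=\{v\otimes u:v\in\mathcal Z,u\in\mathcal X\}$. For $T\ge2$ and $\delta\in(0,1)$, there are a nonadaptive design of at most $T$ measurements and a linear estimator $\widehat f$ with the following property. Whenever $\|F_\star\|_{\rm op}\le1$, with probability at least $1-\delta$,*
$$\max_{v\in\mathcal Z,\,u\in\mathcal X}|\widehat f(v,u)-\langle v,F_\star u\rangle|\le260\log(1+T)\sqrt{\frac{(1+\gamma_T(\mathcal A))\log(3|\mathcal X||\mathcal Z|/\delta)}{T}}.$$

Up to the leading logarithm, this is the rate known for Hilbert-space targets (Vakili et al., 2021).

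## 5 Discussion

For a test of rank $k$, a bounded target behaves like a Hilbert–Schmidt target of norm $\|F_\star\|_{\rm op}\sqrt{k+r\,d_\lambda(G_t)}$. Information gain therefore does control learning outside the Hilbert estimation space, provided each observation involves few inputs. This proviso is necessary: by Theorem 3.1(ii), amplification is unbounded over general trace-class measurements even when $d_\lambda(G_t)\le1$.

We have not determined the exponent of $\gamma$ in the rank-one regret, which our bounds place between $3/4$ and $1$. We have also not optimized the power of $t$ in Theorem 3.2(iii). The lower-bound instances depend on the horizon, and rates for a particular fixed family of sensors may be better.

## Appendix A. Further background

Adapted noise $\xi_t$ is *conditionally $\Sigma_t$-sub-Gaussian* if, given the past, the expectation of $\exp\langle y,\xi_t\rangle$ is at most $\exp(\langle y,\Sigma_ty\rangle/2)$ for each $y\in\mathcal Y_t$.

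**Theorem A.1 (Oliveira, 2026, Theorem 4.1).** *In the model of Section 2, let $\xi_t$ be conditionally $\Sigma_t$-sub-Gaussian, with $\Sigma_t$ predictable and $0\preceq\Sigma_t\preceq\sigma^2I$. Suppose each $M_t\Sigma_tM_t^*$ is almost surely trace class on $\mathcal H$. For $\delta\in(0,1]$, put*
$$\nu_t(\delta)=\sigma\Big[\log\det\Big(I+\frac1{\lambda\sigma^2}\sum_{i\le t}M_i\Sigma_iM_i^*\Big)+2\log\frac1\delta\Big]^{1/2}.$$
*With probability at least $1-\delta$, every $t\ge1$ and $\Phi\in\mathcal S_1$ satisfy*
$$|\langle F_\star-\widehat F_t,\Phi\rangle|\le\|F_\star\|_{\rm op}\,b_t(\Phi)+\nu_t(\delta)\,s_t(\Phi).$$

## Appendix B. Auxiliary results

We omit the subscript $t$ when the design is fixed.

**Lemma B.1 (One-sided domination).** *Let $B\succeq0$ be a finite-rank operator on $\mathcal U$ such that*
$$\langle Z,GZ\rangle\le\operatorname{tr}(ZBZ^*)\qquad(Z\in\mathcal H).\tag{3}$$
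*Then $\rho(\Phi)^2\le k+d_\lambda(B)$ for every test of rank $k$.*

*Proof.* Put $X=C^{-1}\Phi$, so that $\lambda\|X\|_2^2+\langle X,GX\rangle=s(\Phi)^2$. Let $Q$ be the orthogonal projection onto $\ker\Phi$, and set
$$B'=QBQ,\qquad W=\lambda(\lambda I+B')^{-1}Q.$$
These operators are self-adjoint and commute with $Q$.

Take a finite-rank $F$ with $\|F\|_{\rm op}\le1$, and let $Z=FW$. Since $\Phi W=0$,
$$0=\langle Z,\Phi\rangle=\lambda\langle Z,X\rangle+\langle Z,GX\rangle.$$
The Cauchy–Schwarz inequality now gives
$$\lambda\langle F,X\rangle=\lambda\langle F-Z,X\rangle-\langle Z,GX\rangle\le\big(\lambda\|F-Z\|_2^2+\langle Z,GZ\rangle\big)^{1/2}s(\Phi).$$
By (3), the expression in parentheses is at most $\operatorname{tr}(FHF^*)$, where
$$H=\lambda(I-W)^2+WB'W=\lambda(I-Q)+\lambda B'(\lambda I+B')^{-1}.$$
Since $H\succeq0$ and $F$ is a contraction,
$$\operatorname{tr}(FHF^*)\le\operatorname{tr}H=\lambda\big(k+d_\lambda(B')\big).$$
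The min–max principle gives $d_\lambda(B')\le d_\lambda(B)$. Finally, the supremum of $\langle F,X\rangle$ over finite-rank contractions is $\|X\|_1$. ∎

**Lemma B.2 (Reduction to the input space).** *Suppose the observations have input rank at most $r$. Then $B_t$ satisfies (3). If $d_\lambda(G)<\infty$, then (3) also holds for some finite-rank $B\succeq0$ with $d_\lambda(B)\le r\,d_\lambda(G)$.*

*Proof.* For the first claim, sum the inequalities
$$\|M_i^*(Z)\|^2=\|M_i^*(ZP_i)\|^2\le\|M_i\|_{\mathcal Y_i\to\mathcal H}^2\operatorname{tr}(ZP_iZ^*).$$

If $d_\lambda(G)<\infty$, the bounded operator $G$ is trace class. Let $(\Psi_j)$ list the images under $M_i$ of an orthonormal basis of $\mathcal Y_i$, for all $i\le t$. Then
$$\langle Z,GZ\rangle=\sum_j\langle Z,\Psi_j\rangle^2,\qquad\sum_j\|\Psi_j\|_2^2<\infty.$$
Each $\Psi_j$ equals $\Psi_jP_i$ for some $i$. Hence $B=r\sum_j\Psi_j^*\Psi_j$ has finite rank, and $Z\Psi_j^*$ has rank at most $r$. It follows that
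$$\langle Z,\Psi_j\rangle^2=\big(\operatorname{tr}(Z\Psi_j^*)\big)^2\le r\|Z\Psi_j^*\|_2^2.$$
Summing over $j$ proves (3).

Thus $C$ is dominated on $\mathcal H$ by right multiplication by $\lambda I+B$. Inversion reverses this order, so
$$d_\lambda(G)=\sum_j\langle\Psi_j,C^{-1}\Psi_j\rangle\ge\sum_j\operatorname{tr}\big(\Psi_j(\lambda I+B)^{-1}\Psi_j^*\big)=\frac{d_\lambda(B)}r.\qquad∎$$

**Lemma B.3 (Stable spanning lists).** *Let $\mathcal X$ be a finite subset of the unit ball of a Hilbert space, and let $\epsilon>0$. There is a list $x_1,\dots,x_m\in\mathcal X$, possibly empty or with repetitions, such that:*

(a) *each $u\in\mathcal X$ satisfies $\|u-\sum_ic_ix_i\|\le\epsilon$ for some $c\in\mathbb R^m$ with $\|c\|\le1$;*

(b) *the Gram matrix of the list has at least $m/3$ eigenvalues of size at least $\epsilon^2/3$.*

*Proof.* Choose a list maximizing $2^{-m}\det(I+\epsilon^{-2}S)$, where $S=\sum_ix_i\otimes x_i$. A maximizer exists because the determinant is at most $(1+m/\epsilon^2)^{|\mathcal X|}$.

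Let $q(u)=\langle u,(\epsilon^2I+S)^{-1}u\rangle$. Appending $u$ multiplies the objective by $(1+q(u))/2$, and deleting $x_i$ multiplies it by $2(1-q(x_i))$. Therefore $q(u)\le1$ on $\mathcal X$ and $q(x_i)\ge1/2$.

For (a), take $z=(\epsilon^2I+S)^{-1}u$ and $c_i=\langle x_i,z\rangle$. Then $u-\sum_ic_ix_i=\epsilon^2z$ and $\|c\|^2+\epsilon^2\|z\|^2=q(u)\le1$.

For (b), the Gram eigenvalues $\mu_j$ satisfy $\sum_j\mu_j/(\epsilon^2+\mu_j)=\sum_iq(x_i)\ge m/2$. If $p$ of them are at least $\epsilon^2/3$, this sum is at most $p+(m-p)/4$. Hence $p\ge m/3$. ∎

## Appendix C. Proofs of main theorems

### C.1 Proof of Theorem 3.1

Part (i) follows from Lemmas B.1 and B.2.

For (ii), let $m=rd$ and work in $\mathbb R^{m+k}$. Choose orthonormal vectors $e_0,\dots,e_m$ and a number $0<\theta<\min\{1,\epsilon\}$. Set
$$F=(I-\theta\,e_0\otimes e_0)^{1/2},\qquad a_j=e_0+e_j,\qquad c_j=e_j+\theta^{-1}\Big(e_0-\sum_{l=1}^me_l\Big)$$
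for $1\le j\le m$. The operator $F$ is invertible, with $\|F\|_{\rm op}=1$ and $\|F\|_2^2=m+k-\theta$.

Since $\langle a_j,c_l\rangle=\delta_{jl}$, the operators $E_j=a_j\otimes c_j$ satisfy $E_jE_l=\delta_{jl}E_j$. Moreover,
$$\langle F,FE_j\rangle=\langle c_j,F^2a_j\rangle=1-\theta\cdot\theta^{-1}=0.$$

Partition $\{1,\dots,m\}$ into sets $J_1,\dots,J_d$ of size $r$. As measurements, use the rank-$r$ operators $F\sum_{j\in J_i}E_j$, normalized in trace norm. All of them are orthogonal to $F$. As the test, use
$$\Phi=F\Big(I-\sum_{j=1}^mE_j\Big),$$
which has rank $k$. Since $\Phi-F$ lies in the span of the measurements, $F$ is the orthogonal projection of $\Phi$ onto $\ker G_t$. In particular, $\langle F,\Phi\rangle=\|F\|_2^2$.

Repeat all measurements equally often. As the number of repetitions grows, $\lambda C_t^{-1}$ converges to the projection onto this kernel, so $\lambda s_t(\Phi)^2\to\|F\|_2^2$. Thus
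$$\frac{\langle F,\Phi\rangle^2}{\lambda s_t(\Phi)^2}\longrightarrow m+k-\theta>k+rd-\epsilon.\qquad∎$$

### C.2 Proof of Theorem 3.2

Write $S=\sum_{i\le t}u_i\otimes u_i$, so that $\|S\|_{\rm op}\le t$.

**Full observation.** The operator $C^{-1}(v\otimes u)=v\otimes(\lambda I+S)^{-1}u$ has rank one. Its trace norm equals its Hilbert–Schmidt norm, which is at most $s(v\otimes u)/\sqrt\lambda$. This proves (i).

**One sensor: upper bound.** Let $D$ be the common sensor and $A=D^*D$. Then $C(Z)=\lambda Z+AZS$. Put $J=\lceil\log_2(1+t/\lambda)\rceil$ and $a_j=2^{-j}$. Let $\Pi_j$ be the spectral projection of $A$ on $(a_j/2,a_j]$ for $0\le j<J$, and on $[0,a_J]$ for $j=J$. Define
$$R_j=\lambda I+a_jS,\qquad\Delta_j=(a_jI-A)\Pi_j\succeq0.$$

We have $\|\Delta_j\|_{\rm op}\|SR_j^{-1}\|_{\rm op}\le1/2$ for every $j$. For $j<J$, the factors are at most $a_j/2$ and $1/a_j$. For $j=J$, their product is at most $a_Jt/(\lambda+a_Jt)$, and $a_Jt\le\lambda$.

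The subspaces $\{Z:Z=\Pi_jZ\}$ are mutually orthogonal and invariant under $C$. On the $j$th subspace, $C(Z)=ZR_j-\Delta_jZS$. With $v_j=\Pi_jv$, a Neumann expansion gives
$$C^{-1}(v_j\otimes u)=\sum_{m\ge0}(\Delta_j^mv_j)\otimes\big((SR_j^{-1})^mR_j^{-1}u\big).$$
Consequently,
$$\sqrt\lambda\,\|C^{-1}(v_j\otimes u)\|_1\le2\sqrt\lambda\,\|v_j\|\|R_j^{-1}u\|\le2\|v_j\|\langle u,R_j^{-1}u\rangle^{1/2}\le2s(v_j\otimes u).$$
The last step uses that $C$ is dominated on this subspace by right multiplication by $R_j$. Since $\sum_js(v_j\otimes u)^2=s(v\otimes u)^2$, summing over $j$ and applying Cauchy–Schwarz gives $\bar\rho_t\le2\sqrt{J+1}$.

**One sensor: lower bound.** Let $n=\lfloor\log_4t\rfloor$ and index coordinates by $0,\dots,n-1$. Take $D=\operatorname{diag}(2^{-i})$, use the $j$th basis vector as input $4^j$ times, and use the zero input in the remaining rounds. For $v=(2^{-i/2})_i$ and $u=(2^{j/2})_j$,
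$$\big[C^{-1}(v\otimes u)\big]_{ij}=\frac{2^{(j-i)/2}}{1+4^{j-i}},\qquad s(v\otimes u)^2=\sum_{i,j}\frac{2^{j-i}}{1+4^{j-i}}\le3n.$$
The displayed matrix has trace $n/2$. Hence $b(v\otimes u)\ge n/2$ and $\bar\rho_t\ge\sqrt{n/12}$.

**Two sensors: construction.** The sensors will force a matrix to be nearly block diagonal in a skew basis. The ridge penalty will then force one block to nearly commute with a diagonal matrix having distinct entries.

Put $\epsilon=n^{-3/2}$, $\tau=8n^4$ and $L=\operatorname{diag}(1/n,2/n,\dots,1)$. Using blocks of size $n\times n$, define
$$E=\begin{pmatrix}I&0&I&I\\0&I&I&L\end{pmatrix},\qquad W=(E^*E+\epsilon^2I)^{1/2},\qquad\Theta=\operatorname{diag}(\tau I,\tau^2I,\tau^3I,\tau^4I).$$
The row sums of $EE^*$ show that $\|E\|_{\rm op}^2\le5$. The two sensors are the contractions
$$D_+=\epsilon\tau^{-4}\Theta W^{-1},\qquad D_-=\epsilon\tau\,\Theta^{-1}W^{-1}.$$
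Pair $D_\pm$ with each of the $4n$ columns of $D_\mp^*$ as input. Repeat each pair $\tau^5\epsilon^{-4}=8^5n^{26}$ times, for a total of $t=8^6n^{27}$ observations.

Write an arbitrary matrix as $X=WYW$, with blocks $Y_{pq}$ for $1\le p,q\le4$. Then
$$\langle X,GX\rangle=\tau^{-1}\sum_{p,q}\big(\tau^{2(p-q)}+\tau^{2(q-p)}\big)\|Y_{pq}\|_2^2.\tag{4}$$
By the polar decomposition of $\binom{E}{\epsilon I}$, the matrix $X$ has the same nonzero singular values as
$$\begin{pmatrix}EYE^*&\epsilon EY\\\epsilon YE^*&\epsilon^2Y\end{pmatrix}.\tag{5}$$
The block-diagonal part $Y^{\rm d}$ of $Y$ satisfies
$$EY^{\rm d}E^*=\begin{pmatrix}Y_{11}+Y_{33}+Y_{44}&Y_{33}+Y_{44}L\\Y_{33}+LY_{44}&Y_{22}+Y_{33}+LY_{44}L\end{pmatrix}.\tag{6}$$
Let $w=n^{-1/2}(1,\dots,1)$, $z=W^{-1}(0,0,0,w)$ and $\Phi=\epsilon\,z\otimes z$. Then $\langle X,\Phi\rangle=\epsilon\langle w,Y_{44}w\rangle$.

**Two sensors: the variance is small.** Suppose $\langle X,CX\rangle\le1$. Equations (4) and (5) give
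$$\|Y-Y^{\rm d}\|_2\le1,\qquad\|EYE^*\|_2\le1,\qquad\|EY\|_2\le\epsilon^{-1}.$$
Hence $\|EY^{\rm d}E^*\|_2\le6$. Subtracting the off-diagonal blocks of (6) yields
$$\|LY_{44}-Y_{44}L\|_2\le6\sqrt2<9.$$
Distinct diagonal entries of $L$ differ by at least $1/n$. The off-diagonal part of $Y_{44}$ therefore has Hilbert–Schmidt norm at most $9n$.

The $(1,4)$ block of $EY$ is $Y_{14}+Y_{34}+Y_{44}$, so $\|Y_{44}\|_2\le\epsilon^{-1}+2$. Splitting $Y_{44}$ into its diagonal and off-diagonal parts gives
$$|\langle X,\Phi\rangle|\le\epsilon\big(n^{-1/2}(\epsilon^{-1}+2)+9n\big)\le12/\sqrt n.$$
Taking the supremum over such $X$, we obtain $s(\Phi)\le12/\sqrt n\le1/2$.

**Two sensors: the bias is large.** Let $Y^0=\operatorname{diag}(L-I,\,L-L^2,\,-L,\,I)$ and $F=\epsilon^{-1}WY^0W$. We have $\|Y^0\|_{\rm op}=1$, and (6) gives $EY^0E^*=0$. By (4) and (5),
$$\|F\|_{\rm op}\le\sqrt5+\epsilon\le4,\qquad\langle F,GF\rangle\le\frac{8n}{\tau\epsilon^2}=1.$$
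Also $\langle F,\Phi\rangle=1$. Cauchy–Schwarz for the form $G\preceq C$ now gives
$$4b(\Phi)\ge\langle F,C^{-1}\Phi\rangle=1-\langle F,GC^{-1}\Phi\rangle\ge1-s(\Phi)\ge\tfrac12.$$
Thus $\rho(\Phi)\ge\sqrt n/96$. ∎

### C.3 Proof of Theorem 4.2

**Upper bound.** Rewards lie in $[-1,1]$, so $R_T\le2T$. Take $\lambda=1$ and
$$\beta_t=\sqrt{r(1+\Gamma_t)}+\sqrt{\Gamma_t+2\log T}.$$
For $t\le T$ we have $\beta_t\le2\sqrt{2r\gamma}$. Choose $\Phi_t$ to maximize $\langle\widehat F_{t-1},\Phi\rangle+\beta_{t-1}s_{t-1}(\Phi)$ over $\mathcal A$.

By (2), these confidence intervals are all valid with probability at least $1-1/T$. At time zero, validity follows from $\|\Phi\|_1\le\sqrt r\|\Phi\|_2$. On this event, round $t$ has regret at most $2\beta_{t-1}s_{t-1}(\Phi_t)$. Since $s_{t-1}(\Phi_t)\le1$, the determinant lemma gives
$$\sum_{t\le T}s_{t-1}(\Phi_t)^2\le2\sum_{t\le T}\log\big(1+s_{t-1}(\Phi_t)^2\big)=2\Gamma_T\le2\gamma.$$
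Therefore $\mathbb ER_T\le8\gamma\sqrt{rT}+2\le9\gamma\sqrt{rT}$.

**Lower bound: the instances.** Set $d=\lfloor\gamma/(2\ell)\rfloor\ge\gamma/(4\ell)$, and let
$$N=\begin{cases}\min\{T,\lfloor r\gamma^2/(16\ell^2)\rfloor\},&r\ge2,\\[2pt]\min\{T,\lfloor\gamma^{3/2}/(6\ell)\rfloor\},&r=1,\end{cases}\qquad h=\frac12\sqrt{N/T}.$$
Our assumptions give $2\le N\le T$. There are unit vectors $x_1,\dots,x_N\in\mathbb R^d$ such that
$$|\langle x_a,x_b\rangle|\le\mu:=\min\{1,2\sqrt{\ell/d}\}\le4\ell/\sqrt\gamma\qquad(a\ne b).$$
Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2(1+T)^{-2}$, and there are fewer than $T^2/2$ pairs.

Work in $\mathbb R^d\oplus\mathcal K_1\oplus\dots\oplus\mathcal K_N$, where $\dim\mathcal K_a=\max\{r-1,1\}$. Let $\Pi_a$ project onto $\mathcal K_a$, and choose unit vectors $e\in\mathbb R^d$ and $f_a\in\mathcal K_a$. The actions are
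$$\Psi_a=\begin{cases}h\big(e\otimes x_a+\frac{\mu}{r-1}\Pi_a\big),&r\ge2,\\[2pt]h\,(e+\sqrt\mu f_a)\otimes(x_a+\sqrt\mu f_a),&r=1.\end{cases}$$
Each has rank $r$ and trace norm $h(1+\mu)\le1$. The targets are
$$F_a=e\otimes x_a-\mu^{-1}\sum_{b\ne a}\langle x_a,x_b\rangle\Pi_b.$$
They are block diagonal with operator norm one. In both cases, direct calculation gives
$$\langle F_a,\Psi_b\rangle=h\,\delta_{ab}.\tag{7}$$

**Lower bound: information gain.** Write $\Psi_a=h\,e\otimes x_a+Z_a$. Each $Z_a$ is orthogonal to $e\otimes\mathbb R^d$. The Gram matrix of any $T$ actions therefore splits as $K_1+K_2$, where both terms are positive semidefinite, $\operatorname{rank}K_1\le d$, and $\|K_1\|_{\rm op}\le T$. Furthermore,
$$\operatorname{tr}K_2=\begin{cases}\dfrac{N\mu^2}{4(r-1)}\le\dfrac{8N\ell^2}{r\gamma}\le\dfrac\gamma2,&r\ge2,\\[10pt]\dfrac{N(2\mu+\mu^2)}4\le\dfrac{3N\ell}{\sqrt\gamma}\le\dfrac\gamma2,&r=1.\end{cases}$$
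By concavity of the log-determinant,
$$\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2\le d\ell+\gamma/2\le\gamma.$$
The action set is thus admissible.

**Lower bound: change of measure.** Fix a policy, and let $n_a$ count its uses of $\Psi_a$. Write $\mathbb P_a$ for the law under $F_a$ and $\mathbb P_0$ for the law under the zero target. By (7), $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=h^2\mathbb E_0n_a/2$. The inequalities of Pinsker and Jensen give
$$\frac1N\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac h2\sqrt{T/N}=\frac14.$$
Hence $N^{-1}\sum_a\mathbb E_an_a\le T/N+T/4\le3T/4$. Some target therefore has expected regret at least $hT/4=\sqrt{NT}/8$. Substituting $N$ and using $\lfloor x\rfloor\ge x/2$ for $x\ge1$ proves both lower bounds.

The same total-variation bound shows that no procedure identifies $a$ with average probability above $3/4$. For some target, uniform estimation must therefore incur error at least $h/2$ with probability at least $1/4$, as asserted in Section 4.3. ∎

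### C.4 Proof of Theorem 4.3

Put $g=1+\gamma_T(\mathcal A)$, $\Lambda=\log(3|\mathcal X||\mathcal Z|/\delta)>1$ and $\eta=\sqrt{g\Lambda/T}$. Let $J$ be the largest integer with $4^J\le T/(1600g\Lambda)$. Then $2^{-J}<80\eta$ and $J\le\log(1+T)$. If $J<1$, the zero estimator has error at most $1<80\eta$. We may therefore assume $J\ge1$.

**Size of the grids.** For $1\le i,j\le J$, apply Lemma B.3 to $\mathcal X$ at accuracy $2^{-i}$ and to $\mathcal Z$ at accuracy $2^{-j}$. Call the list of all tensor products of the two resulting lists the $(i,j)$ grid.

Suppose $i+j\le J+1$, and let $p$ be the length of this grid. Its Gram matrix is a Kronecker product. By Lemma B.3(b), it has at least $p/9$ eigenvalues of size at least $4^{-J-1}/9$. Repeating the grid $4^{J+1}$ times gives a log-determinant of at least $(p/9)\log(10/9)\ge p/100$.

Maximum information gain is nondecreasing in the horizon, and it is subadditive by Fischer's determinant inequality. Thus
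$$\frac p{100}\le\Big(1+\frac{4^{J+1}p}T\Big)g\le g+\frac p{200},$$
so $p\le200g$.

**Bias.** Fix $u\in\mathcal X$ and $v\in\mathcal Z$. Let $u^{(i)}$ and $v^{(j)}$ be their approximations from Lemma B.3(a), and put $u^{(0)}=0$. Define
$$\widetilde\Phi=\sum_{i=1}^Jv^{(J+1-i)}\otimes\big(u^{(i)}-u^{(i-1)}\big).$$
Telescoping gives
$$v\otimes u-\widetilde\Phi=v\otimes\big(u-u^{(J)}\big)+\sum_{i=1}^J\big(v-v^{(J+1-i)}\big)\otimes\big(u^{(i)}-u^{(i-1)}\big).$$
Each term has rank at most one, and $\|u^{(i)}-u^{(i-1)}\|\le3\cdot2^{-i}$. Therefore
$$|\langle F_\star,v\otimes u-\widetilde\Phi\rangle|\le\|v\otimes u-\widetilde\Phi\|_1\le(1+3J/2)\,2^{-J}\le200J\eta.$$

**Noise.** The operator $\widetilde\Phi$ is a signed sum of $2J-1$ products $v^{(j)}\otimes u^{(i)}$ with $i+j\in\{J,J+1\}$. Each product is a linear combination of its grid, with a coefficient vector of Euclidean norm at most one. The grids do not depend on $(v,u)$.

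Sample every entry of these grids separately $m=\lfloor T/(400Jg)\rfloor$ times. This uses at most $T$ observations. Since $T/(400Jg)\ge4^{J+1}/J\ge1$, we have $m\ge T/(800Jg)$.

Define $\widehat f(v,u)$ by applying the coefficients of $\widetilde\Phi$ to the sample means. It is Gaussian with mean $\langle F_\star,\widetilde\Phi\rangle$ and variance at most $2J/m\le1600J^2g/T$. A union bound over $(v,u)$ shows that all deviations are at most $40\sqrt2\,J\eta$ with probability at least $1-\delta$. Adding the bias gives a uniform error of at most $260J\eta$. ∎
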